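# Kernel log-rank tests for additive hazards hypotheses in arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel log-rank tests of linear hypotheses on the hazards of right-censored survival times. The matrix of nuisance covariates may have any dimension and may lose rank at any time, and the variance of the statistic need not stabilise. We assume independent censoring, time-fixed covariates, bounded hazard ratios and a product kernel. For every design and sample size we bound the type-I error of the Wild Bootstrap test, on the event that two observable diagnostics lie below given thresholds. These diagnostics measure the largest influence of a subject and the effective rank of the statistic. The bound involves neither the design nor the censoring mechanism, and it extends to the family-wise error of a multiple contrast test. Under a follow-up condition we obtain asymptotically exact and consistent tests for interaction in two settings: continuous factors whose main effects are Hölder of order above 1/2, and well-connected two-way layouts with a bounded number of subjects per level. The proof rests on the fact that the residual spaces of shrinking risk sets are nested.

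## 1 Introduction

A survival study usually records many characteristics of its subjects, and the question of interest is whether one effect, or one interaction, is present once the others are accounted for. When proportional hazards cannot be justified, a natural model is that of Aalen (1980), in which every effect is an unrestricted function of time.

Ditzhaus, Janssen and Pauly (2020) used this model to formulate hypotheses in factorial designs. Ditzhaus, Fernández and Rivera (2022) then built a kernel log-rank test for these hypotheses, together with a Wild Bootstrap and a multiple contrast procedure. Their theory concerns a fixed number of large groups, and they leave two problems open: (1) **continuous covariates**, and (2) **loss of rank**, since their test discards all observations made after the design matrix of the subjects at risk becomes singular.

The two problems have a common source. To allow for a continuous factor, or for a factor with many levels, the nuisance dimension must grow with the sample size. The residual projection then depends on the entire risk set, and small parts of the design are exhausted throughout the study. To the best of our knowledge, the available theory for such statistics needs a fixed nuisance dimension and a deterministic limit for the variance. This applies to the goodness-of-fit tests of McKeague and Utikal (1991), Gandy and Jensen (2005) and Hjort and Stoltenberg (2026). The framework for kernel tests of Fernández and Rivera (2022) also requires a deterministic limiting covariance.

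Other tools do not close this gap. Approximations for degenerate $U$-statistics (Imai and Koike, 2025; Cai and Hu, 2026) concern deterministic kernels. Test martingales (ter Schure et al., 2024) give finite-sample validity, but not an asymptotically exact calibration at a fixed sample size. Experience with linear regression is discouraging too: with many covariates, the usual robust variances and bootstrap schemes fail (Cattaneo, Jansson and Newey, 2018; El Karoui and Purdom, 2018).

Our first contribution is to show that, for bounded hazard ratios, no stability assumption is needed. Theorem 1 bounds the error of the Wild Bootstrap uniformly over all designs, on the event that two observable diagnostics are controlled. In particular, the squared studentised log-rank statistic is asymptotically $\chi^2_1$ as soon as no subject has a dominant influence, whatever the nuisance dimension (Corollary 1).

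Our second contribution is a power bound that holds in the same generality (Theorem 2), and the extension to multiple contrasts (Theorem 3). Our third contribution is to verify the diagnostics for continuous factors, and for sparse layouts in which the design loses rank almost immediately (Theorems 4 and 5).

The conclusion is false for general martingales with small jumps, because one could switch off the weights as soon as the statistic becomes significant. We show that least-squares weights cannot behave like this. Their variance may remain random, but it hardly changes when all event times are perturbed by small relative amounts. This makes it asymptotically uninformative about the standardised statistic.

Several ingredients come from elsewhere.

- Projected weights in Aalen's model were used by Gandy and Jensen (2005).
- Our integration by parts is related to the advance and backward operators of Ritov and Wellner (1988) and Efron and Johnstone (1990), and to the calculus of Carlen and Pardoux (1990).
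- Deducing mixed normality from the derivative of a variance has a precedent on Wiener space (Nourdin, Nualart and Peccati, 2016).
- Treating a statistic jointly with finitely many replicates follows Bücher and Kojadinovic (2019).

### 1.1 Structure of the Paper

Section 2 describes the data and the hypotheses. Sections 3 and 4 define the log-rank statistic and its kernel version. Section 5 contains the main results on the Wild Bootstrap, and Section 6 treats multiple contrasts. The applications are in Section 7, and proofs are deferred to Appendix A.

## 2 Framework and Notation

We observe $(T_i,\Delta_i,X_i)$ for $i\in[n]=\{1,\dots,n\}$. Here $T_i=\min\{Z_i,C_i\}$, where $Z_i$ is the time of interest and $C_i>0$ a censoring time, $\Delta_i=1\{Z_i\le C_i\}$, and $X_i$ is a time-fixed covariate. Let $\mathcal G$ be the $\sigma$-algebra generated by all covariates and censoring times.

**Condition 1.** Given $\mathcal G$, the times $Z_1,\dots,Z_n$ are independent, with cumulative hazards $\Lambda_i(t)=\int_0^t\lambda_i\,d\Lambda_0$. The function $\Lambda_0$ is a continuous increasing bijection of $[0,\infty)$, and $1\le\lambda_i(t)\le A$ for a constant $A$.

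Thus no hazard ratio between two subjects exceeds $A$. Hazards may cross and need not be smooth in time. Neither $\Lambda_0$ nor $A$ is used by the test. The joint law of the covariates and censoring times is unrestricted.

Vectors and matrices indexed by subjects are written in bold. We set $N_i(t)=\Delta_i1\{T_i\le t\}$ and $\mathbf Y(t)=\operatorname{diag}(1\{T_i\ge t\})$. The Euclidean, Frobenius and trace norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. The symbol $\preceq$ denotes the order of positive semidefinite matrices.

### 2.1 Factorial Designs and Additive Models

Let $\mathcal V\subseteq\mathbb R^n$ be a subspace of any dimension, determined by the covariates. We test
$$H_0:\ \boldsymbol\Lambda(t)\in\mathcal V\quad\text{for all }t\ge0 .$$
For $k$ groups and a contrast matrix $\mathbf C$, the choice $\mathcal V=\{(\beta_{X_i})_{i\in[n]}:\mathbf C\beta=0\}$ gives the hypotheses of Ditzhaus, Fernández and Rivera (2022). If $\mathcal V$ is the column space of a matrix $\mathbf V$ of regressors, then $H_0$ is Aalen's model with these regressors.

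## 3 A Log-rank Test-statistic

For $S\subseteq[n]$, let $\mathbf Q_S$ be the orthogonal projection onto
$$\{\mathbf h\in\mathcal V^\perp:\ h_i=0\text{ for }i\notin S\}.$$
We write $\mathbf Q(t)$ for this projection when $S=\{i:T_i\ge t\}$. Explicitly, $\mathbf Q=\mathbf Y-\mathbf Y\mathbf V(\mathbf V^\top\mathbf Y\mathbf V)^+\mathbf V^\top\mathbf Y$, where $+$ denotes the pseudo-inverse. No rank condition is involved. The property on which our analysis rests is
$$S'\subseteq S\quad\Longrightarrow\quad\mathbf Q_{S'}\preceq\mathbf Q_S. \tag{1}$$

For a weight function $\omega(t,i)$, put $\boldsymbol\omega(t)=(\omega(t,i))_{i\in[n]}$ and
$$\widehat U(\omega)=\int\boldsymbol\omega(t)^\top\mathbf Q(t)\,d\mathbf N(t).$$
When $\mathcal V$ consists of the constant vectors, this is the classical weighted log-rank statistic. It differs from the statistic of Ditzhaus, Fernández and Rivera (2022), who project at the level of groups and stop when the rank is lost.

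We measure the departure from the null hypothesis by
$$\mathcal D=\int|\mathbf Q(t)\boldsymbol\lambda(t)|^2\,d\Lambda_0(t).$$
Under $H_0$ we have $\mathbf Q(t)\boldsymbol\lambda(t)=0$ almost everywhere, so $\mathcal D=0$ and $\widehat U(\omega)$ is the terminal value of a martingale. Its variance, however, need not stabilise.

**Example 1.** Take unit hazards and no censoring. Let $w_i=(-1)^i$ for $i<n$ and $w_n=0$, and let $\mathcal V$ be spanned by $\mathbf 1$ and $\mathbf w+n^2\mathbf e_n$. Until $T_n$, the vector $\mathbf Q(t)\mathbf w$ is within $O(1)$ of the centred version of $\mathbf w$ on the risk set. Afterwards it is zero. The jumps of $\widehat U(w)$ are bounded, but their sum of squares is $n\{1-e^{-T_n}+o_p(1)\}$.

## 4 Kernel log-rank test-statistic

**Condition 2.** The kernel is $K((t,i),(s,j))=L(t,s)\mathbf J_{ij}$. Here $L$ is a deterministic continuous positive semidefinite kernel with $L(t,t)\le1$, and $\mathbf J$ is a positive semidefinite matrix determined by the covariates.

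The kernel log-rank statistic is $\Upsilon=\sup_{\|\omega\|\le1}\widehat U(\omega)^2$, where $\|\cdot\|$ is the norm of the reproducing kernel Hilbert space (RKHS) of $K$. By the reproducing property,
$$\Upsilon=\sum_{i,j}\mathbf G_{ij},\qquad \mathbf G_{ij}=\Delta_i\Delta_j\,L(T_i,T_j)\,\{\mathbf Q(T_i)\mathbf J\mathbf Q(T_j)\}_{ij}.$$

Define
$$\widehat v=\sum_i\Delta_i\{\mathbf Q(T_i)\mathbf J\mathbf Q(T_i)\}_{ii},\qquad m^2=\sup_t\max_i\{\mathbf Q(t)\mathbf J\mathbf Q(t)\}_{ii}.$$
Our two diagnostics are
$$\widehat\rho=m/\sqrt{\widehat v},\qquad\widehat\kappa=\widehat v/\|\mathbf G\|_F,$$
both taken to be infinite if $\mathbf G=0$. Both are computed from the data.

The first compares the largest jump that any subject could have produced with the size of the statistic. The second is at least one, and when $L(t,t)=1$ its square is the effective rank of $\mathbf G$. For a single time-constant weight, that is $L\equiv1$ and $\mathbf J=\mathbf w\mathbf w^\top$, we have $\widehat\kappa=1$ whenever $\widehat v>0$.

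## 5 A Wild Bootstrap resampling scheme

**Algorithm 1: Testing procedure for a single hypothesis.**

1. Fix $\alpha\in(0,1)$ and $M\ge1$. Draw independent Rademacher signs $W_i^j$ for $i\in[n]$ and $j\in[M]$, and set $W^0_i=1$.
2. Compute $\Upsilon^j=\sum_{i,i'}W^j_iW^j_{i'}\mathbf G_{ii'}$ for $0\le j\le M$.
3. Compute $p=\#\{0\le j\le M:\Upsilon^j\ge\Upsilon^0\}/(M+1)$, and reject if $p\le\alpha$.

Write $\alpha_M=\lfloor\alpha(M+1)\rfloor/(M+1)$.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Assume Conditions 1 and 2. For $\rho\in(0,1]$ and $\kappa\ge1$, put*
$$E=\{\widehat\rho\le\rho,\ \widehat\kappa\le\kappa\},\qquad\varepsilon=c_0A^2M^5\big\{\kappa^3\big(\sqrt\rho+\mathbb E\sqrt{\mathcal D}\big)\big\}^{1/23}.$$
*Then*
$$\mathbb P(\{p\le\alpha\}\cap E)\le\alpha_M+\varepsilon,\qquad\mathbb P(p\le\alpha)\ge\alpha_M-\varepsilon-\mathbb P(E^c).$$

The term $\mathbb E\sqrt{\mathcal D}$ vanishes under $H_0$, and it allows for hypotheses that hold only approximately. Under $H_0$, the error $\varepsilon$ does not depend on $n$, $\mathcal V$, the kernel or the censoring. A test that rejects only when the diagnostics pass therefore has level at most $\alpha+\varepsilon$ in every design. The exponents are not optimised, and the bound is meant to express uniformity rather than to be evaluated numerically.

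**Corollary 1.** *Consider any sequence of designs satisfying Conditions 1 and 2, with $A$ and $M$ fixed. Suppose that $\mathbb E\sqrt{\mathcal D}\to0$, as is the case under $H_0$, and that $\widehat\rho\to0$ in probability.*

1. *If $\widehat\kappa=O_p(1)$, then $\mathbb P(p\le\alpha)\to\alpha_M$.*
2. *If $L\equiv1$ and $\mathbf J=\mathbf w\mathbf w^\top$, then $\widehat U(w)^2/\widehat v$ converges in distribution to $\chi^2_1$.*

The corollary covers Example 1. Some restriction on $\widehat\rho$ is unavoidable, as the next example shows.

**Example 2.** Compare one subject with $n-1$ others, so that $\mathcal V$ consists of the constants, $L\equiv1$ and $\mathbf J=\mathbf e_1\mathbf e_1^\top$. With unit hazards and no censoring, $\Upsilon^0=(1-Z_1)^2+o_p(1)$ and $\Upsilon^j=1+o_p(1)$ for $j\ge1$. The rejection probability tends to $e^{-2}\approx0.135$ for every $\alpha\ge1/(M+1)$.

We continue with the power of the test.

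**Theorem 2.** *Assume Conditions 1 and 2, with $\max_i\mathbf J_{ii}\le1$ and $\alpha(M+1)\ge1$. Let $\omega$ belong to the RKHS, with $\|\omega\|\le r$. For $x>0$ put*
$$F=\Big\{\mathcal D\ge x,\ \int|\mathbf Q(t)\{\boldsymbol\lambda(t)-\boldsymbol\omega(t)\}|^2d\Lambda_0(t)\le\mathcal D/4\Big\}.$$
*Then $\mathbb P(\{p>\alpha\}\cap F)\le16A(M+1)nr^2/x^2$.*

For instance, let $\boldsymbol\lambda=\boldsymbol\lambda^0+\theta\boldsymbol\omega$, where $\boldsymbol\lambda^0(t)\in\mathcal V$ and $\|\omega\|\le1$, and both hazards satisfy Condition 1. Suppose that $\int|\mathbf Q\boldsymbol\omega|^2d\Lambda_0\ge cn$ with probability tending to one. Then the test is consistent when $n\theta^2\to\infty$, whatever the nuisance dimension. No test can improve on this rate, since the Kullback–Leibler divergence between the two models is at most $n\theta^2$.

## 6 Multiple contrast tests

Consider hypotheses $H_{0\ell}$, $\ell\in[b]$, each with its own subspace $\mathcal V_\ell$ and kernel. A subscript $\ell$ marks the corresponding quantities. We use the minimum-$p$ rule of Westfall and Young (1993), which is the principle behind the multiple contrast test of Ditzhaus, Fernández and Rivera (2022).

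**Algorithm 2: The multiple contrast procedure.**

1. Compute $\Upsilon^j_\ell$ for $0\le j\le M$ and $\ell\in[b]$, using the same signs for all $\ell$.
2. Compute $r^j_\ell=\#\{0\le j'\le M:\Upsilon^{j'}_\ell\ge\Upsilon^j_\ell\}$ and $r^j=\min_\ell r^j_\ell$.
3. Reject $H_{0\ell}$ if $\#\{0\le j\le M:r^j\le r^0_\ell\}\le\alpha(M+1)$.

**Theorem 3.** *Assume Conditions 1 and 2, and let $I$ index the true hypotheses. For $\rho\in(0,1]$ and $\kappa\ge1$,*
$$\mathbb P\big(\text{some true hypothesis is rejected, and }\widehat\rho_\ell\le\rho,\ \widehat\kappa_\ell\le\kappa\text{ for all }\ell\in I\big)\le\alpha+c_0A^2(bM)^5(\kappa^3\sqrt\rho)^{1/23}.$$
*If $\alpha(M+1)\ge b$, then the bound of Theorem 2 applies, under its assumptions, to the event that Algorithm 2 fails to reject a given hypothesis.*

## 7 Applications

In this section $n\to\infty$, and $\Lambda_0$, $A$, $M$ and $\alpha\ge1/(M+1)$ are fixed. We take $\mathbf J_{ij}=J(X_i,X_j)$, where $J$ and $L$ are squared-exponential kernels with fixed length-scales.

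**Condition 3.** There are fixed $\tau<\infty$ and $\pi>0$ such that $C_i\le\tau$ for all $i$. Given the covariates, the pairs $(Z_i,C_i)$ are independent across subjects, and each subject has probability at least $\pi$ of being at risk at time $\tau$.

### 7.1 Continuous factors

Let $X_1,\dots,X_n$ be independent, with a common density on $[0,1]^q$, $q\ge2$, that is bounded away from zero. Let $\lambda_i(t)=\lambda(t,X_i)$ for a fixed measurable function $\lambda$. The absence of interactions means that
$$\lambda(t,x)=\sum_{l=1}^qa_l(t,x_l). \tag{2}$$
Divide $[0,1]$ into $k=\lceil n/\log^2n\rceil$ equal intervals. Let $\mathcal V$ consist of the vectors $(\sum_lf_l(X_{il}))_{i\in[n]}$, where each $f_l$ is constant on these intervals.

**Theorem 4.** *Assume Conditions 1 and 3.*

1. *If (2) holds and the functions $a_l(t,\cdot)$ are Hölder of some order $s>1/2$, uniformly in $t$, then $\mathbb P(p\le\alpha)\to\alpha_M$.*
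2. *If $\lambda(t,\cdot)$ is not almost everywhere additive, for a set of $t\le\tau$ of positive $\Lambda_0$-measure, then $\mathbb P(p\le\alpha)\to1$.*

No smoothness is required in time, or of the covariate density, or of the censoring law.

### 7.2 Sparse two-way layouts

Consider two factors with $k$ levels each. Suppose that $n=dk$ cells are observed, with one subject in each, and with $d$ observed cells in every row and column. The subjects are then the edges of a $d$-regular bipartite graph.

We assume that the layout is well connected: every set $U$ of at most $k$ vertices has at least $h|U|$ boundary edges. The constants $d$ and $h$ are fixed and satisfy
$$\pi h\ge16\log(ed). \tag{3}$$
For every $\pi$, such layouts exist once $d$ is large enough. Bipartite Ramanujan graphs, for example, have $h\ge d/2-\sqrt{d-1}$ (Marcus, Spielman and Srivastava, 2015).

Each level carries an observed attribute in $[0,1]$. The attributes are independent, with one fixed non-degenerate law for the rows and another for the columns. Subject $i$ lies in row $r(i)$ and column $c(i)$, and $X_i$ is the pair of their attributes. The hazards are
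$$\lambda_i(t)=a_{r(i)}(t)+a'_{c(i)}(t)+g(t,X_i).$$
The main effects $a_r$ and $a'_c$ are unrestricted, apart from Condition 1. The interaction $g$ is a fixed bounded measurable function, with mean zero given either attribute. Let $\mathcal V$ be spanned by the row and column indicators.

**Theorem 5.** *Assume Conditions 1 and 3, and (3). If $g=0$, then $\mathbb P(p\le\alpha)\to\alpha_M$. If $\int_0^\tau\mathbb E\,g(t,X_1)^2\,d\Lambda_0(t)>0$, then $\mathbb P(p\le\alpha)\to1$.*

Here the number of unknown nuisance functions is proportional to $n$. Moreover, some row is exhausted by a time $t$ with $\Lambda_0(t)=O_p(k^{-1/d})$. A test that stops at the first loss of rank would therefore use a vanishing fraction of the events.

## 8 Conclusion

We have shown that the Wild Bootstrap for the projected kernel log-rank statistic needs neither a fixed nuisance dimension, nor a design of full rank, nor a stable variance. For bounded hazard ratios, two observable diagnostics replace these assumptions. This gives a test for continuous factors, and a test that keeps using the data after parts of the design are exhausted.

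The bound on the hazard ratios is not needed in the theory for a fixed number of groups, and we have not determined how far it can be relaxed here. Delayed entry and time-dependent covariates destroy the nesting (1), and are not covered. Neither are kernels selected from the event times. Our results are theoretical, and small-sample behaviour remains to be studied.

## Appendix A: Deferred Proofs

In A.1 and A.2 we condition on $\mathcal G$. The unconditional bounds follow by averaging, with Jensen's inequality for the term in $\mathcal D$. We also change time so that $\Lambda_0(t)=t$. The symbol $\lesssim$ hides absolute constants, and $\partial_i$ is the derivative with respect to $Z_i$.

### A.1 Preliminary Results

Our first lemma compensates an integrand that is allowed to depend on the future.

**Lemma 1.** *Let $H_i(t)=H_i(t;Z_1,\dots,Z_n)$ be bounded and measurable, and zero for $t>T_i$. Suppose that $H_i(t)$ is a locally absolutely continuous function of $Z_i\in[t,\infty)$. Suppose also that $|\partial_iH_i(t)|\le g_i$ there, where $g_i=g_i(Z_1,\dots,Z_n)$ does not depend on $t$. Then*
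$$\Big|\mathbb E\sum_i\int H_i(t)\{dN_i(t)-\lambda_i(t)dt\}\Big|\le A\,\mathbb E\sum_iZ_ig_i .$$

*Proof.* We may assume that the right-hand side is finite. Fix $i$ and the other event times. Write $H(t,z)$ and $g(z)$ for the values at $Z_i=z$, and put $S=e^{-\Lambda_i}$. Then
$$\mathbb E\int H_i\,dN_i=\int H(t,t)\lambda_i(t)S(t)\,dt .$$
Integration by parts gives
$$\mathbb E[H(t,Z_i)1\{Z_i\ge t\}]=H(t,t)S(t)+\int_t^\infty\partial_zH(t,z)S(z)\,dz .$$
Multiply this identity by $\lambda_i(t)$ and integrate over $t$. The two expectations in the lemma then differ by at most $\int g(z)\Lambda_i(z)S(z)\,dz$. Since $\Lambda_i(z)\le Az\lambda_i(z)$, this is at most $A\,\mathbb E[Z_ig(Z_i)]$. ∎

For each of $b$ hypotheses define
$$R_\ell(t)=\operatorname{tr}\{\mathbf J_\ell\mathbf Q_\ell(t)\}=\sum_i\{\mathbf Q_\ell(t)\mathbf J_\ell\mathbf Q_\ell(t)\}_{ii},\qquad v_\ell=\int_0^\infty R_\ell(t)\,dt .$$
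If $R_\ell(0)=0$, then $\mathbf G_\ell=0$ and the diagnostics fail. We may therefore assume $R_\ell(0)>0$, so that $0<v_\ell<\infty$.

Let $\mathcal H_\ell$ be the tensor product of the RKHS of $L_\ell$ with $\mathbb R^n$, and put $\mathcal H=\bigoplus_\ell\mathcal H_\ell$. Define $\Phi(t):\mathbb R^n\to\mathcal H$ by its blocks
$$\Phi_\ell(t)\mathbf h=L_\ell(t,\cdot)\otimes\mathbf J_\ell^{1/2}\mathbf Q_\ell(t)\mathbf h .$$
Let $D$ be the operator that multiplies block $\ell$ by $v_\ell^{-1/2}$.

For $\epsilon>0$, define $\bar\Phi(t)$ in the same way, with $\mathbf Q_\ell(t)$ replaced by
$$\bar{\mathbf Q}_\ell(t)=\frac1\epsilon\int_t^{te^\epsilon}\mathbf Q_\ell(s)\,\frac{ds}s .$$
Finally, put
$$\Sigma(t)=\Phi(t)\operatorname{diag}(\boldsymbol\lambda(t))\Phi(t)^*,\qquad\bar\Sigma(t)=\bar\Phi(t)\operatorname{diag}(\boldsymbol\lambda(t))\bar\Phi(t)^* .$$

The next lemma is the stability property described in the introduction.

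**Lemma 2.** *The quantities $v_\ell$ and $\bar\Sigma(t)$ are locally Lipschitz in each $Z_i\in(0,\infty)$, and almost surely:*

1. $\partial_iv_\ell\ge0$ *and* $\sum_iZ_i\,\partial_iv_\ell\le v_\ell$;
2. $\int\|D\{\Sigma(t)-\bar\Sigma(t)\}D\|_{\rm tr}\,dt\le2Ab\sqrt\epsilon$;
3. *the numbers $\gamma_i=\int\|D\,\partial_i\bar\Sigma(t)\,D\|_{\rm tr}\,dt$ satisfy* $\sum_iZ_i\gamma_i\le2Ab^{3/2}/\sqrt\epsilon$.

*Proof.* Put $\boldsymbol\Pi_{i\ell}=\Delta_i\{\mathbf Q_\ell(Z_i)-\mathbf Q_\ell(Z_i+)\}$. Almost surely, each uncensored time differs from all other observed times. By (1), for each $\ell$ the $\boldsymbol\Pi_{i\ell}$ are then projections with mutually orthogonal ranges, and
$$\sum_{i:\,s\le Z_i<t}\boldsymbol\Pi_{i\ell}\preceq\mathbf Q_\ell(s)-\mathbf Q_\ell(t). \tag{4}$$
Moving $Z_i$ changes $\mathbf Q_\ell(s)$ only for $s$ between its old and new values. This gives the Lipschitz property, and the derivatives
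$$\partial_iv_\ell=\operatorname{tr}(\mathbf J_\ell\boldsymbol\Pi_{i\ell}),\qquad\partial_i\bar{\mathbf Q}_\ell(t)=\frac{1\{t<Z_i<te^\epsilon\}}{\epsilon Z_i}\,\boldsymbol\Pi_{i\ell}.$$

Item 1 follows from (4), because
$$\sum_iZ_i\,\partial_iv_\ell=\int_0^\infty\sum_{i:Z_i\ge t}\operatorname{tr}(\mathbf J_\ell\boldsymbol\Pi_{i\ell})\,dt\le v_\ell .$$

For the other items, put $R^\epsilon_\ell(t)=R_\ell(t)-R_\ell(te^\epsilon)$. A change of variables gives
$$\int R^\epsilon_\ell(t)\,dt=(1-e^{-\epsilon})v_\ell\le\epsilon v_\ell. \tag{5}$$
The projections $\mathbf Q_\ell(s)$ commute, and $\mathbf Q_\ell(te^\epsilon)\preceq\bar{\mathbf Q}_\ell(t)\preceq\mathbf Q_\ell(t)$. Hence $\|\Phi_\ell-\bar\Phi_\ell\|_F^2\le R_\ell^\epsilon$, while $\|\Phi_\ell\|_F^2$ and $\|\bar\Phi_\ell\|_F^2$ are at most $R_\ell$. Therefore
$$\int\|D(\Phi-\bar\Phi)\|_F^2\,dt\le b\epsilon,\qquad\int\|D\Phi\|_F^2\,dt\le b,\qquad\int\|D\bar\Phi\|_F^2\,dt\le b. \tag{6}$$
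Item 2 follows from (6), the inequality $\|BB'\|_{\rm tr}\le\|B\|_F\|B'\|_F$, and the Cauchy–Schwarz inequality.

For item 3, the product rule and $\boldsymbol\Pi_{i\ell}^2=\boldsymbol\Pi_{i\ell}$ give
$$Z_i\|D\,\partial_i\bar\Sigma(t)\,D\|_{\rm tr}\le\frac2\epsilon\,1\{t<Z_i<te^\epsilon\}\sum_\ell v_\ell^{-1/2}\,\|\mathbf J_\ell^{1/2}\boldsymbol\Pi_{i\ell}\|_F\,\|\boldsymbol\Pi_{i\ell}\operatorname{diag}(\boldsymbol\lambda(t))\bar\Phi(t)^*D\|_F .$$
Sum over the indices $i$ with $t<Z_i<te^\epsilon$. By (4), the squares of the first norms add up to at most $R^\epsilon_\ell(t)$. By orthogonality, the squares of the second norms add up to at most $A^2\|D\bar\Phi(t)\|_F^2$. Consequently
$$\sum_iZ_i\gamma_i\le\frac{2A}\epsilon\sum_\ell v_\ell^{-1/2}\int R^\epsilon_\ell(t)^{1/2}\,\|D\bar\Phi(t)\|_F\,dt .$$
We conclude by the Cauchy–Schwarz inequality, (5) and (6). ∎

From now on, $\chi(x)=\min\{1,(2-x)_+\}$.

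**Lemma 3.** *For a single hypothesis, $\rho>0$ and $\Gamma\ge1$,*
$$\mathbb P(m^2\le\rho^2\widehat v,\ \widehat v\ge\Gamma v)\le\frac A\Gamma+A\rho^2,\qquad\mathbb P(m^2\le\rho^2v,\ \widehat v\le v/\Gamma)\le\frac2\Gamma+4A\rho^2 .$$

*Proof.* Put $q_i(t)=\{\mathbf Q(t)\mathbf J\mathbf Q(t)\}_{ii}$ and $\widehat v(t-)=\sum_i\int_{(0,t)}q_i\,dN_i$. Neither depends on $Z_i$ in the range $Z_i\ge t$.

For the first bound take $H_i(t)=\min\{q_i(t)/(\Gamma v),\rho^2\}$. Then $|\partial_iH_i|\le\rho^2\partial_iv/v$ and $\sum_i\int H_i\lambda_i\,dt\le A/\Gamma$. Lemmas 1 and 2 give
$$\mathbb E\sum_i\int H_i\,dN_i\le A/\Gamma+A\rho^2 .$$
On the first event we have $H_i\ge q_i/\widehat v$, so the sum is at least one. Markov's inequality applies.

For the second bound take
$$H_i(t)=\chi\big(\Gamma\widehat v(t-)/v\big)\min\{q_i(t)/v,\rho^2\}.$$
Then $|\partial_iH_i|\le3\rho^2\partial_iv/v$. Only events with $\widehat v(t-)<2v/\Gamma$ contribute to $\sum_i\int H_i\,dN_i$, so this sum is at most $2/\Gamma+\rho^2$. Therefore
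$$\mathbb E\sum_i\int H_i\lambda_i\,dt\le2/\Gamma+4A\rho^2 .$$
On the second event we have $H_i=q_i/v$, so the sum is again at least one. ∎

**Lemma 4.** *Suppose that $\widehat\rho\le\rho$, $\widehat\kappa\le\kappa$ and $\rho\kappa\le1/2$. Then, for $x>0$,*
$$\sup_y\mathbb P\big(|\Upsilon^1-y|\le x\widehat v/\kappa\mid\text{data}\big)\lesssim\sqrt x+(\rho\kappa)^{1/8}.$$

*Proof.* We use two known results on a multilinear polynomial $P$ of degree two and unit variance.

- If all influences of $P$ are at most $\iota$, its distribution functions under Rademacher and standard Gaussian inputs differ by $O(\iota^{1/16})$ (Mossel, O'Donnell and Oleszkiewicz, 2010, Theorem 2.1). The influence of a variable is the sum of the squared coefficients of the monomials containing it.
- Under Gaussian inputs, $\sup_y\mathbb P(|P-y|\le x)\lesssim\sqrt x$ (Carbery and Wright, 2001, Theorem 8).

Write $\Upsilon^1=\operatorname{tr}\mathbf G+2\sum_{i<j}\mathbf G_{ij}W_i^1W_j^1$. The matrix $\mathbf G$ is positive semidefinite, with $\mathbf G_{ii}\le\rho^2\widehat v$ and $\operatorname{tr}\mathbf G\le\widehat v$. The conditional variance of $\Upsilon^1$ is thus at least $2\widehat v^2(\kappa^{-2}-\rho^2)\ge\widehat v^2/\kappa^2$. Each influence is at most $4\mathbf G_{ii}\operatorname{tr}\mathbf G\le4\rho^2\widehat v^2$. After standardising, the two results apply with $\iota=4\rho^2\kappa^2$. ∎

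### A.2 Proofs of Sections 5 and 6

Put $\nu=b(M+1)$ and $\mathcal B=\sum_\ell\mathbb E\sqrt{\mathcal D_\ell}$. Let $w_i=(W_i^0,\dots,W_i^M)$, and define a process with values in $\mathcal H^{M+1}$ by
$$\xi(t)=\sum_i\int_0^tw_i\otimes\Phi(s)\mathbf e_i\,dN_i(s).$$
Its blocks satisfy $\|\xi_\ell^j(\infty)\|^2=\Upsilon_\ell^j$. We let $D$ act on each of the $M+1$ components, and we denote by $P_\ell$ the projection onto block $\ell$ of all components.

**Proposition 1.** *Suppose that $\mathcal H$ has finite dimension. Let $f:\mathcal H^{M+1}\to[0,1]$ be of class $C^3$. Let $\beta$ bound the operator norms of its first three derivatives, and the Lipschitz constants of the functions $f_\ell(x)=\nabla f(x)[P_\ell x]$.*

*For every $\rho\in(0,1]$ there is a random vector $\zeta=(\zeta^0,\dots,\zeta^M)$, whose components are independent and identically distributed given the data, such that*
$$\mathbb E\big[f(D\xi(\infty))\,1\{m_\ell^2\le\rho^2v_\ell\text{ for all }\ell\}\big]-\mathbb Ef(D\zeta)\lesssim\beta\,(A^2\nu^2\sqrt\rho+\mathcal B).$$

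*Proof.* Given the data, let $\zeta(t)$ have independent centred Gaussian components, each with covariance $\int_t^\infty\bar\Sigma(s)\,ds$. Put $\zeta=\zeta(0)$ and
$$u_t(x)=\mathbb E_\zeta f\big(D\{x+\zeta(t)\}\big),$$
where the expectation is over the Gaussian vector only. This function depends on the future of the data.

Recall the Gaussian interpolation formula: along an absolutely continuous path of covariances, the derivative of a Gaussian expectation is half the expected Hessian paired with the derivative of the covariance. Writing $\nabla^2_{jj}$ for the Hessian in component $j$, we get
$$\partial_tu_t(x)=-\frac12\sum_{j=0}^M\langle\nabla^2_{jj}u_t(x),\bar\Sigma(t)\rangle. \tag{7}$$

*Step 1: a pathwise inequality.* Let $m_\ell(t)$ be defined like $m_\ell$, with the supremum restricted to $[0,t]$. Put
$$\chi_t=\chi\Big(\max_\ell\frac{m_\ell(t)}{\rho\sqrt{v_\ell}}\Big).$$
This is a left-continuous non-increasing step function, and $\chi_\infty=1$ on the event in the statement. Put $y_i(t)=w_i\otimes\Phi(t)\mathbf e_i$ and
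$$H_i(t)=\chi_t\big\{u_t(\xi(t-)+y_i(t))-u_t(\xi(t-))\big\}.$$
Integrate $\chi_t$ against the non-negative process $u_t(\xi(t))$, by parts. Since $\chi_t$ is non-increasing and at most one, we obtain
$$\chi_\infty f(D\xi(\infty))\le u_0(0)+\int\chi_t\,(\partial_tu_t)(\xi(t-))\,dt+\sum_i\int H_i\,dN_i. \tag{8}$$
Whenever the argument of $\chi$ is at most two,
$$\|Dy_i(t)\|\le2\rho\sqrt\nu. \tag{9}$$

*Step 2: compensation.* Condition on the signs. In the range $Z_i\ge t$, the quantities $\xi(t-)$, $y_i(t)$ and $m_\ell(t)$ do not depend on $Z_i$. Thus $H_i(t)$ depends on $Z_i$ only through the $v_\ell$ and $\bar\Sigma$.

Put $\sigma_i=\sum_\ell\partial_iv_\ell/v_\ell$. Then $|\partial_i\chi_t|\le\sigma_i$, and
$$\partial_iu_t(x)=-\frac12\sum_\ell\frac{\partial_iv_\ell}{v_\ell}\,\mathbb E_\zeta f_\ell\big(D\{x+\zeta(t)\}\big)+\frac12\sum_j\Big\langle\mathbb E_\zeta\nabla^2_{jj}f\big(D\{x+\zeta(t)\}\big),\int_t^\infty D\,\partial_i\bar\Sigma(s)\,D\,ds\Big\rangle .$$
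As a function of $Dx$, this is Lipschitz with constant at most $\beta\{\sigma_i+(M+1)\gamma_i\}$. By (9),
$$|\partial_iH_i(t)|\lesssim\beta\rho\sqrt\nu\,\{\sigma_i+(M+1)\gamma_i\}.$$
Lemma 1, with items 1 and 3 of Lemma 2, now yields for $\epsilon\le1$
$$\Big|\mathbb E\sum_i\int H_i\,(dN_i-\lambda_i\,dt)\Big|\lesssim\beta A^2\nu^2\rho/\sqrt\epsilon. \tag{10}$$

*Step 3: expansion of the compensator.* Expand $H_i(t)$ to second order in $y_i(t)$. If $y_i(t)\ne0$, then $T_i\ge t$, so $\xi(t-)$ does not involve $w_i$. The functions $u_t$ and $\chi_t$ involve no signs at all. Under the expectation we may therefore replace $w_i$ by its mean $(1,0,\dots,0)$ in the linear term, and $w_iw_i^\top$ by the identity in the quadratic term.

After summing with weights $\lambda_i(t)$, the linear term is at most
$$\beta\|D\Phi(t)\boldsymbol\lambda(t)\|\le\beta\sum_\ell\{R_\ell(t)/v_\ell\}^{1/2}\,|\mathbf Q_\ell(t)\boldsymbol\lambda(t)|$$
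in absolute value. Its integral is at most $\beta\sum_\ell\sqrt{\mathcal D_\ell}$.

The quadratic term is $\frac12\chi_t\sum_j\langle\nabla^2_{jj}u_t,\Sigma(t)\rangle$. By (7) and item 2 of Lemma 2, its integral cancels the $dt$-integral in (8) up to an error of at most $\beta A\nu\sqrt\epsilon$.

By (6) and (9), the remainders contribute $O(\beta A\nu^{3/2}\rho)$.

Take expectations in (8), combine these estimates with (10), and choose $\epsilon=\rho$. ∎

The next proposition says that the observed and resampled statistics are almost exchangeable.

**Proposition 2.** *Let $\mathcal R$ be a set of $(M+1)\times b$ matrices, membership of which depends only on the order of the entries within each column. Suppose that $\mathcal R$ has probability at most $a$ for every random matrix with exchangeable rows and no ties within columns.*

*For $\rho\in(0,1]$ and $\kappa\ge1$, let $E=\{\widehat\rho_\ell\le\rho,\ \widehat\kappa_\ell\le\kappa\text{ for all }\ell\}$ and $\delta=\kappa^3(\sqrt\rho+\mathcal B)$. Then*
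$$\mathbb P\big(\{(\Upsilon^j_\ell)\in\mathcal R\}\cap E\big)-a\lesssim A^2\nu^5\delta^{1/23}.$$

*Proof.* We may assume $\delta\le1/2$, so that $\rho\kappa\le\delta^2\le1/4$. Put
$$\Gamma=\delta^{-1/23},\qquad\eta=\Gamma^{-7}/(8\kappa).$$

*Step 1: a smooth test function.* Let $V$ be a matrix of independent entries, with a fixed smooth density supported in $[-1/2,1/2]$. Define
$$\vartheta(y)=\frac y{1+y},\qquad f(x)=\mathbb P\Big(\big(\vartheta(\|x^j_\ell\|^2)\big)_{j,\ell}+\eta V\in\mathcal R\Big).$$
The partial derivatives of $z\mapsto\mathbb P(z+\eta V\in\mathcal R)$ of order $l\le3$ are $O(\eta^{-l})$. The map $x\mapsto\vartheta(\|x\|^2)$ has its first three derivatives bounded by absolute constants. Its derivative at $x$ in the direction $x$ equals $2\vartheta(1-\vartheta)$. Hence Proposition 1 applies with $\beta\lesssim(\nu/\eta)^3$.

By exchangeability, $\mathbb Ef(D\zeta)\le a$. We use Proposition 1 with $\rho\sqrt\Gamma\le1$ in place of $\rho$, and obtain
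$$\mathbb E\big[f(D\xi(\infty))\,1\{m_\ell^2\le\Gamma\rho^2v_\ell\text{ for all }\ell\}\big]-a\lesssim A^2\nu^5\Gamma^{22}\delta=A^2\nu^5/\Gamma. \tag{11}$$

If $\mathcal H$ is infinite-dimensional, first project each $L_\ell(t,\cdot)$ onto finitely many vectors of an orthonormal basis. This leaves $m_\ell$, $v_\ell$ and $\mathcal D_\ell$ unchanged, and the statistics $\Upsilon^j_\ell$ converge as the number of vectors grows. So (11) holds in general, by bounded convergence.

*Step 2: replacing $v_\ell$ by $\widehat v_\ell$.* Let $E_1$ be the part of $E$ on which $1/\Gamma<\widehat v_\ell/v_\ell<\Gamma$ for all $\ell$. By Lemma 3, $\mathbb P(E\setminus E_1)\lesssim Ab/\Gamma$. On $E_1$ the indicator in (11) equals one.

*Step 3: near ties.* Put $y^j_\ell=\Upsilon^j_\ell/v_\ell$. Suppose that the numbers $\vartheta(y^j_\ell)$ within each column differ by more than $\eta$. Then adding $\eta V$ does not change their order, so $f(D\xi(\infty))=1\{(\Upsilon^j_\ell)\in\mathcal R\}$. It remains to bound the probability that this separation fails on $E_1$.

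Fix $\ell$, $j\ge1$ and $j'\ne j$, and condition on data in $E_1$. The conditional mean of $\Upsilon^j_\ell$ is at most $\widehat v_\ell\le\Gamma v_\ell$. Hence $y^j_\ell\le\Gamma^2$, except with probability at most $1/\Gamma$.

If $y^j_\ell\le\Gamma^2$ and $|\vartheta(y^j_\ell)-\vartheta(y^{j'}_\ell)|\le\eta$, then $1+y^j_\ell\le2\Gamma^2$ and $1+y^{j'}_\ell\le4\Gamma^2$. Therefore
$$|\Upsilon^j_\ell-\Upsilon^{j'}_\ell|\le8\Gamma^4\eta\,v_\ell\le\Gamma^{-2}\,\widehat v_\ell/\kappa .$$
The two statistics are conditionally independent. By Lemma 4, the last event has probability $O(1/\Gamma+(\rho\kappa)^{1/8})=O(1/\Gamma)$.

There are at most $\nu^2$ choices of $(\ell,j,j')$. A union bound, together with (11) and Step 2, completes the proof. ∎

**Proof of Theorem 1.** Apply Proposition 2 with $b=1$. Under exchangeability without ties, $p$ is uniform on $\{1,\dots,M+1\}/(M+1)$. The set $\{p\le\alpha\}$, with $a=\alpha_M$, gives the first bound. Its complement, with $a=1-\alpha_M$, gives the second. ∎

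**Proof of Corollary 1.** For item 1, apply Theorem 1 and let $n\to\infty$, then $\rho\to0$, then $\kappa\to\infty$.

For item 2 we have $\widehat\kappa=1$ with probability tending to one, so item 1 holds for every $M$ and $\alpha$. Let $p_\infty=\mathbb P(\Upsilon^1\ge\Upsilon^0\mid\text{data})$. Since $\mathbb E(p-p_\infty)^2\lesssim1/M$, it follows that $p_\infty$ converges in distribution to the uniform law. By the Berry–Esseen theorem, $p_\infty$ is within $O(\widehat\rho)$ of the $\chi^2_1$ tail probability at $\widehat U(w)^2/\widehat v$. ∎

**Proof of Theorem 2.** Write $\xi^0(\infty)=\mu+\xi'$, where $\mu=\int\Phi(t)\boldsymbol\lambda(t)\,dt$ and $\xi'$ is the martingale part. Identify $\omega$ with an element of $\mathcal H$ of the same norm. On $F$, the Cauchy–Schwarz inequality gives
$$\langle\omega,\mu\rangle=\int\langle\mathbf Q\boldsymbol\omega,\mathbf Q\boldsymbol\lambda\rangle\,dt\ge\mathcal D/2 .$$
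Thus $\|\mu\|\ge x/(2r)$ on $F$.

Since $\mathbf Q(t)\preceq\mathbf Y(t)$ and $\mathbb ET_i\le1$, we have $\mathbb Ev\le n$. Consequently $\mathbb E\|\xi'\|^2$, $\mathbb E\widehat v$ and $\mathbb E\Upsilon^j$, for $j\ge1$, are all at most $An$.

By Markov's inequality, $\|\xi'\|$ and all $\sqrt{\Upsilon^j}$ with $j\ge1$ are smaller than $x/(4r)$, except with probability at most $16A(M+1)nr^2/x^2$. When this happens on $F$, we have $\Upsilon^0>\Upsilon^j$ for all $j\ge1$, and the test rejects. ∎

**Proof of Theorem 3.** We may assume that $I$ is not empty. Put $r_I^j=\min_{\ell\in I}r^j_\ell$, and suppose that some $\ell\in I$ is rejected. If $r_I^j\le r^0_I$, then $r^j\le r^0_\ell$. Therefore
$$\#\{j:r^j_I\le r^0_I\}\le\alpha(M+1).$$
This event depends only on the orders within the columns indexed by $I$. Under exchangeability of the rows it has probability at most $\alpha$. Apply Proposition 2 to these columns, for which $\mathcal B=0$.

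For the last assertion, the proof of Theorem 2 gives $r^0_\ell=1$ on $F$, outside an event of the stated probability. At most $b$ rows have $r^j=1$, so $H_{0\ell}$ is then rejected. ∎

### A.3 Proofs of Section 7

We no longer condition on $\mathcal G$, and we return to the original time scale. Constants may depend on the quantities that are fixed in Section 7.

Retain each subject with $T_i=\tau$ independently, with probability $\pi/\mathbb P(T_i=\tau\mid X_1,\dots,X_n)$. The resulting set $S^\circ$ contains each subject independently with probability $\pi$, and it is independent of the covariates. Write $\mathbf Q^\circ=\mathbf Q_{S^\circ}$. By (1), $\mathbf Q(t)\succeq\mathbf Q^\circ$ for all $t\le\tau$.

Let $w=J(\cdot,0)$, which has unit norm in the RKHS of $J$, and put $\mathbf w=(w(X_i))_{i\in[n]}$.

**Lemma 5.** *Assume Conditions 1 and 3, and let $c>0$.*

1. *Suppose that $m=o_p(\sqrt n)$, and that $|\mathbf Q^\circ\mathbf w|^2\ge cn$ with probability tending to one. Then $\widehat\rho=o_p(1)$ and $\widehat\kappa=O_p(1)$.*
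2. *Suppose that the $X_i$ have a common fixed law, and that $\boldsymbol\lambda(t)-(g(t,X_i))_i\in\mathcal V$ for a fixed bounded measurable $g$. If $\int_0^\tau|\mathbf Q^\circ\boldsymbol\lambda|^2d\Lambda_0\ge cn$ with probability tending to one, then $\mathbb P(p\le\alpha)\to1$.*

*Proof.* For item 1, let $m_w$, $v_w$ and $\widehat v_w$ be the quantities belonging to the matrix $\mathbf w\mathbf w^\top\preceq\mathbf J$. Then $m_w\le m$ and $\widehat v_w\le\widehat v$. Also, $v_w\ge c\Lambda_0(\tau)n$ with probability tending to one. The second bound of Lemma 3 gives $n/\widehat v_w=O_p(1)$, and hence $\widehat\rho=o_p(1)$.

The matrix $\mathbf G$ is the Gram matrix of the vectors $\Delta_i\Phi(T_i)\mathbf e_i$. Pairing these vectors with the function $L(t,0)w(x)$, whose norm is at most one, shows that the largest eigenvalue of $\mathbf G$ is at least $L(\tau,0)^2\widehat v_w$. Since $\mathbb E\widehat v\le An$, we conclude that $\widehat\kappa=O_p(1)$.

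For item 2, note that $\mathcal D\ge cn$ with probability tending to one. The squared-exponential RKHS is dense in the continuous functions on a compact set, and hence in $L^2$. Given $\epsilon>0$, choose a fixed $\omega$ in it such that
$$\int_0^\tau\mathbb E\,(g-\omega)^2(t,X_1)\,d\Lambda_0(t)\le\epsilon .$$
Then $\mathbb E\int|\mathbf Q(\boldsymbol\lambda-\boldsymbol\omega)|^2d\Lambda_0\le\epsilon n$. Markov's inequality and Theorem 2, with $x=cn$, give $\limsup\mathbb P(p>\alpha)\le4\epsilon/c$. Since $\epsilon$ is arbitrary, the claim follows. ∎

**Proof of Theorem 4.** Let $P$ be the law of $X_1$. Let $\psi$ be the vector formed by an $L^2(P)$-orthonormal basis of the additive step functions.

Centred functions of different coordinates are orthogonal under Lebesgue measure, and the density of $P$ is bounded below. Hence $\|f\|_\infty^2=O(k)\|f\|_{L^2(P)}^2$ for every additive step function $f$. Equivalently, $\sup_x|\psi(x)|^2=O(k)$.

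The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
$$\sum_{i\in S^\circ}\psi(X_i)\psi(X_i)^\top\succeq\frac{\pi n}2\,\mathrm{Id}, \tag{12}$$
except with probability at most $qk\,e^{-c'n/k}\to0$, for some $c'>0$.

On the event (12), the projection $\mathbf Y(t)-\mathbf Q(t)$ has diagonal entries $O(k/n)$, uniformly in $t\le\tau$. Since $\mathbf J$ has operator norm at most $n$,
$$m\le1+O(\sqrt k)=o(\sqrt n).$$

Next, let $f$ be a bounded function. Let $r$ be its residual after projection in $L^2(P)$ onto the additive step functions, and write $\mathbf f=(f(X_i))_i$. Then $\|r\|_\infty^2=O(k)$, and on the event (12),
$$|\mathbf Q^\circ\mathbf f|^2\ge\sum_{i\in S^\circ}r(X_i)^2-\frac2{\pi n}\Big|\sum_{i\in S^\circ}r(X_i)\psi(X_i)\Big|^2 .$$
The first term has mean $\pi n\|r\|_{L^2(P)}^2$ and variance $O(nk)$. The second has mean $O(k)$, because $r$ is orthogonal to $\psi$. These estimates are uniform over uniformly bounded $f$.

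Moreover, $\|r\|_{L^2(P)}$ is at least a constant times the distance from $f$ to the additive functions in the $L^2$ space of Lebesgue measure. The additive functions form a closed subspace of that space.

The function $w$ is not additive, so item 1 of Lemma 5 applies. Under the assumptions of item 1 of the theorem, approximation by step functions gives the deterministic bound $\mathcal D=O(nk^{-2s})\to0$. Corollary 1 proves item 1.

For item 2, take $f=\lambda(t,\cdot)$ in the estimates above and integrate over $t\le\tau$. This verifies the assumption of item 2 of Lemma 5, with $g=\lambda$. ∎

**Proof of Theorem 5.** *Step 1: the graphs at risk are expanders.* The layout has at most $2k(ed)^j$ connected vertex sets of size $j$. For $j\le k$, each of them has at least $hj$ boundary edges. By the Chernoff bound and (3), the probability that fewer than $\pi hj/2$ of these edges lie in $S^\circ$ is at most
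$$e^{-\pi hj/8}\le(ed)^{-2j}.$$
Put $j_0=2\log k$, and note that $\pi h/2\ge1$. By a union bound, with probability tending to one, every connected set of size $j\in[j_0,k]$ has at least $j$ boundary edges in $S^\circ$. We work on this event.

Fix $t\le\tau$ and a component of the graph of subjects at risk. Let $U$ contain at most half of its vertices, and split $U$ into its connected pieces in that graph. Each piece has at least one boundary edge. A piece of size $j\ge j_0$ has at least $j$ of them. Thus $U$ has at least $|U|/j_0$ boundary edges.

By Cheeger's inequality for graphs, every non-zero eigenvalue of the Laplacian $\mathcal L$ of the graph at risk is at least $\mu=1/(2dj_0^2)$.

*Step 2: influences.* We use the localisation of electrical flows on expanders (compare Kelner and Maymounkov, 2011). Let $\mathbf B$ be the incidence matrix of the graph at risk, with edges oriented from rows to columns. Its range is $\mathbf Y(t)\mathcal V$, so $\mathbf Y(t)-\mathbf Q(t)=\mathbf B\mathcal L^+\mathbf B^\top$.

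For a subject $i$ at risk, put $z=\mathbf B^\top\mathbf e_i$. Then $\mathcal L^+z=\int_0^\infty e^{-s\mathcal L}z\,ds$. The heat semigroup contracts the $\ell_1$ norm, so Step 1 gives
$$\|e^{-s\mathcal L}z\|_{\ell_1}\le2\min\{1,\sqrt k\,e^{-\mu s}\}.$$
Hence $\|\mathbf B\mathcal L^+z\|_{\ell_1}\le d(\log k+2)/\mu$. As $\mathbf J$ has unit diagonal,
$$m\le\sup_t\max_i\|\mathbf Q(t)\mathbf e_i\|_{\ell_1}=O(\log^3k)=o(\sqrt n).$$

*Step 3: residual information.* Let $f$ be a bounded function of the two attributes, with mean zero given either of them, and put $\mathbf f=(f(X_i))_i$. Distinct subjects share at most one level, so the entries of $\mathbf f$ are uncorrelated. Therefore
$$\mathbb E\big[|\mathbf Q^\circ\mathbf f|^2\mid S^\circ\big]=\mathbb Ef(X_1)^2\operatorname{tr}\mathbf Q^\circ\ge\mathbb Ef(X_1)^2\,(|S^\circ|-2k).$$
By (3) and $h\le d$, we have $\pi d>2$. So $|S^\circ|-2k$ is at least a positive multiple of $n$, with probability tending to one.

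Resampling one attribute changes only $d$ entries of $\mathbf f$. The resulting change in $|\mathbf Q^\circ\mathbf f|^2$ is at most a constant times one plus the norm of $\mathbf Q^\circ\mathbf f$ on these entries. Each entry is involved for two attributes, and $|\mathbf Q^\circ\mathbf f|^2=O(n)$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}\big(|\mathbf Q^\circ\mathbf f|^2\mid S^\circ\big)=O(n),$$
uniformly over uniformly bounded $f$.

The function $w$ is a product of strictly monotone functions of the two attributes. Its interaction part $f$ is the product of the centred factors. This part is non-zero, and $\mathbf Q^\circ\mathbf w=\mathbf Q^\circ\mathbf f$. If $g=0$, then item 1 of Lemma 5 and Corollary 1 prove the first assertion.

For the second assertion, take $f=g(t,\cdot)$, integrate over $t\le\tau$, and apply item 2 of Lemma 5. ∎
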